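\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\setlist[itemize]{leftmargin=*,itemsep=0.5em}
\setlist[enumerate]{leftmargin=*,itemsep=0.3em}
\allowdisplaybreaks[2]

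\title{Merging Many ReLU Networks:\\Width Thresholds and the Capacity of a Convex Basin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independently trained networks can often be joined by a segment of low loss once their hidden units are permuted. This has led to the hypothesis that permutations place many such networks in one convex basin. We determine, up to logarithmic factors, how many networks can be merged at a given width. The model is a two-layer ReLU network of width $m$ and output scale $m^{-1/2}$, trained by gradient descent on $n$ incoherent, nearly isotropic inputs. The width is at least a polynomial in $n$ and at most a stretched exponential in the dimension. For every fixed $k$, the critical number of networks is $(m/n)^{1/(k-1)}$. Below this number by a polylogarithmic factor, one permutation per network gives vanishing training loss to all convex combinations of $k$ networks. Above it by a polylogarithmic factor, every choice of permutations leaves such a combination with loss bounded away from zero. For the entire convex hull, at inverse polylogarithmic tolerance, the capacity has order between $\log m/\log\log m$ and $\log m$. In particular, a large family can have no barrier on any of its segments although no permutations place it in a convex set of low loss. The construction rests on a discrepancy bound for permutations, and the obstruction on Gaussian transportation.
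\end{abstract}

\section{Introduction}\label{sec:intro}
Permuting the hidden units of a network does not change the function that it computes. It does change the result of averaging its weights with those of another network, and in experiments a good permutation removes most of the loss barrier between independent training runs. A common interpretation is that training finds a single convex basin, up to symmetry. That interpretation concerns many networks at once, whereas the theorems supporting it concern two.

We study the quantitative question for many networks. Train $N$ networks of width $m$ independently on the same $n$ examples, and choose one permutation for each. How large can $N$ be if every convex combination of $k$ of the permuted networks must still fit the data? The case $k=2$ asks for simultaneous linear connectivity. The case $k=N$ asks for a convex basin containing the whole family.

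For fixed $k$, the answer agrees with a count. A permutation carries about $m\log m$ bits. Each network belongs to $\binom{N-1}{k-1}$ groups of size $k$, and each group imposes a condition at each of the $n$ inputs. The two quantities balance when $m$ is about $nN^{k-1}$. The count proves neither direction, because the conditions are nonlinear, dependent, and indexed by a continuum of mixing weights. Matching similar units might also satisfy a great many of them together.

Our construction separates bias from fluctuation. A random permutation distorts the merged function even on average. We cancel this bias with a small set of units lying near the kink of the activation at each input, and each network selects these units without reference to the others. The remaining randomness is then independent across networks and can be removed one network at a time. Each step involves only the groups containing the current network, which gives the exponent $k-1$.

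The obstruction treats a choice of permutations as a selection among finitely many Gaussian arrays. Such a selection is close, in transportation distance, to an unselected Gaussian array. We show that the arrays whose $k$-fold averages fit the data are much farther away.

It follows that merging becomes polynomially more demanding each time $k$ increases by one. Flat segments, which are what most experiments measure, are attainable for exponentially more networks than a flat convex hull when the tolerance is inverse polylogarithmic.

\section{Existing work}\label{sec:related}
The question comes from the study of mode connectivity, and the tools come from Gaussian analysis and discrepancy theory.

\paragraph{The single-basin hypothesis.}
\citet{Entezari2022} conjecture that most solutions found by stochastic gradient descent can be permuted so that no barrier remains between them. \citet{Ainsworth2023} give practical alignment algorithms, including one for several models. \citet{Sharma2024} distinguish permutations chosen for each pair from one permutation per network. They motivate the second notion by convexity and by interpolation among three or more models, test it on triples, and conjecture that it holds at sufficiently large width. \citet{Ito2025} investigate experimentally whether several models can be moved into one convex basin. These papers leave open how the required width depends on the number of models. That dependence is our subject.

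\paragraph{Guarantees for two networks.}
For two networks with one hidden layer at initialization, \citet{Entezari2022} bound the interpolation error by $\widetilde O(m^{-1/(2d+4)})$ in input dimension $d$. They leave training in the kernel regime for future work. \citet{Ferbach2024} match units by optimal transport. They treat trained two-layer mean-field networks and deep networks with independent units; for one random hidden layer, their width is of order $\varepsilon^{-d}$ at error $\varepsilon$. Their lower bound concerns the distance between matched layers, so it does not exclude a permutation that gives low loss without matching similar units. \citet{Zhan2025} analyze pairs of solutions in a teacher--student model. Our upper bound is independent of $d$, our lower bound concerns the loss itself, and both track $N$ and $k$. The convergence argument for gradient descent that we use is due to \citet{Du2019}.

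\paragraph{Selection among Gaussian candidates.}
The inequality of \citet{Talagrand1996} controls Gaussian transportation cost by entropy, and its use with conditioned measures follows \citet{Marton1996}. \citet{MB2026} combine it with the fact that selection among finitely many candidates multiplies probabilities by at most the number of candidates. They thereby compare adaptive bandit designs with independent ones. We use this step with the $(m!)^N$ relabelings as candidates. The further ingredient needed here is a lower bound on the distance to the set of mergeable weights. Its proof uses the vector-valued Gaussian inequality of Maurey and Pisier \citep{Pisier1986} and a matrix Chernoff bound \citep{Tropp2015}.

\paragraph{Rounding and vector balancing.}
\citet{AFK2002} round a fractional assignment of size $M$ while preserving bounded linear constraints up to $\widetilde O(\sqrt M)$. An error of that order would leave a barrier in our problem. We go below it for a structured fractional assignment by using the theorem of \citet{Banaszczyk1998}. We also append coordinate vectors to the vectors being balanced, so that some statistics are balanced accurately and all others as well as under random signs. This device appears in \citet{Harshaw2024}.

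\section{Our contributions}\label{sec:contributions}
We give matching bounds on the number of networks that can be merged at each fixed order, and derive their consequences for convexity.
\begin{itemize}
\item \textbf{An alignment for all $k$-fold mixtures.}
Theorem~\ref{thm:upper} makes the output nearly linear in the mixing weights on every mixture of at most $k$ networks. For fixed $k$ and tolerance, it needs width $nN^{k-1}$ times a polylogarithmic factor, together with a polynomial lower bound on the width that does not involve $N$. It covers any separated inputs and any training procedure that stays near initialization.
\item \textbf{An obstruction for every choice of permutations.}
Theorem~\ref{thm:lower} shows that the same expression is necessary up to logarithmic factors. The permutations may be chosen jointly, with full knowledge of the data and of all the networks. The bound holds for the mean loss over all $k$-fold averages.
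\item \textbf{The threshold for gradient descent.}
Theorem~\ref{thm:threshold} locates the transition at $N=(m/n)^{1/(k-1)}$, up to polylogarithmic factors, for every fixed $k\ge2$.
\item \textbf{A logarithmic capacity for convex basins.}
Theorem~\ref{thm:hull} places order $\log m/\log\log m$ independent solutions in one convex set of inverse polylogarithmic loss. It also shows that $2\log_2m$ solutions are too many.
\item \textbf{A limitation of sampled tests of convexity.}
Proposition~\ref{prop:tests} flattens all segments together with a long prescribed list of further mixtures, such as the average of all the networks. It does so for a family whose hull has a constant barrier under every alignment.
\end{itemize}
\paragraph{Organization of the paper.}
The model is specified in Section~\ref{sec:setup}, and the two bounds and the resulting threshold are stated in Section~\ref{sec:main}. Sections~\ref{sec:hull} and~\ref{sec:tests} turn to the convex hull. Section~\ref{sec:discussion} lists limitations and remaining questions. Appendices~\ref{app:main}--\ref{app:tests} contain the proofs.

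\section{Families of networks and their mixtures}\label{sec:setup}
Throughout, $x_1,\ldots,x_n$ are unit vectors spanning $\R^d$, with labels $y_p\in[-1,1]$. The spanning assumption costs nothing, since only the projections of the weights on the span affect the training outputs. We write $\sigma(t)=\max(t,0)$. The letters $c,C$ denote positive constants, which are absolute unless a subscript indicates otherwise.

\begin{defn}[Networks and families]\label{def:network}
Let $m$ be even. For $\theta=(a,W)$, where $a\in\R^m$ and $W\in\R^{m\times d}$ has rows $w_j$, put
\[
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\sigma(w_j\cdot x),
\qquad
L(\theta)=\frac1n\sum_{p=1}^n\{f_\theta(x_p)-y_p\}^2.
\]
An initialization has $a_j=1$ for $j\le m/2$, $a_j=-1$ for $j>m/2$, and independent $N(0,1)$ entries in $W$. Given independent initializations $(a,W^{i,0})$, $i\le N$, a \emph{family of radius $R$} is any sequence $\theta^i=(a,W^i)$ with $\|W^i-W^{i,0}\|_F\le R$ for every $i$.
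\end{defn}

\begin{defn}[Alignments and barriers]\label{def:barrier}
An \emph{alignment} consists of permutations $\pi^1,\ldots,\pi^N$ of $\{1,\ldots,m\}$. The network $\pi^i\theta^i$ has the unit $(a_{\pi^i(j)},w^i_{\pi^i(j)})$ in position $j$. Let $\Delta_k$ be the set of probability vectors $\lambda\in\R^N$ with at most $k$ nonzero entries, and put $\theta_\lambda=\sum_i\lambda_i\pi^i\theta^i$. The \emph{defect} and the \emph{barrier} of order $k$ are
\[
D_k=\max_{\lambda\in\Delta_k}\max_{p\le n}\Bigl|f_{\theta_\lambda}(x_p)-\sum_i\lambda_if_{\theta^i}(x_p)\Bigr|,
\qquad
B_k=\max_{\lambda\in\Delta_k}\Bigl\{L(\theta_\lambda)-\sum_i\lambda_iL(\theta^i)\Bigr\}.
\]
For a set $S$ of networks, $\theta_S$ denotes the mixture with equal weights on $S$. We abbreviate $K=\binom{N-1}{k-1}$.
\end{defn}
Thus $B_2$ is the largest of the usual pairwise barriers, and $B_N$ is the barrier of the convex hull. If every network has zero loss, then $B_k\le D_k^2$.

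\begin{defn}[Conditions on the inputs]\label{def:data}
The inputs are \emph{$\delta$-separated} if $|x_p\cdot x_{p'}|\le1-\delta$ for $p\ne p'$. For an integer $r\ge1$ and a number $\kappa\ge1$, they are \emph{$(r,\kappa)$-regular} if
\[
|x_p\cdot x_{p'}|^r\le\frac1n\quad(p\ne p'),
\qquad
\Bigl\|\sum_px_px_p\tp\Bigr\|_\op\le\frac{\kappa n}{d}.
\]
\end{defn}
Orthonormal inputs are $(1,1)$-regular. For fixed $A$ and $d\le n\le d^A$, independent uniform points on the sphere are $(\lceil3A\rceil,C)$-regular with probability tending to one.

\begin{defn}[Gradient descent regime]\label{def:gd}
Fix $r$ and $\kappa$. The inputs are $(r,\kappa)$-regular, and
\[
n^{201}\le m\le\exp(d^{1/12}).
\]
The network $\theta^i$ is the limit of gradient descent on $W\mapsto L(a,W)$ from $W^{i,0}$, with a constant step size in $(0,1/2]$ and the convention $\sigma'(0)=0$. If there is no limit, $\theta^i$ is the initialization. Statements in this regime hold for all $d$ above a constant depending on $r$, on $\kappa$, and on $k$ when $k$ is fixed.
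\end{defn}

\section{Main results}\label{sec:main}
The first two subsections make no assumption on the training algorithm beyond the radius of the family. The third specializes to gradient descent.

\subsection{Aligning all mixtures of a given order}
\begin{prop}[Rounding a random permutation]\label{prop:round}
Partition $\{1,\ldots,M\}$ into $\Gamma$ groups, and call a permutation admissible if it maps each group to itself. For an $M\times M$ matrix $c$, put
\[
\dev(c,\pi)=\sum_jc(j,\pi(j))-\E\sum_jc(j,\pi'(j)),
\]
where $\pi'$ is a uniform admissible permutation. Let $\cC_1\neq\emptyset$ and $\cC_2$ be finite collections of matrices with entries bounded in absolute value by $1$ and by $\eta\le1$, respectively. Put $\ell=\log\{2M(|\cC_1|+|\cC_2|)\}$. For every power of two $q$, some admissible $\pi$ satisfies
\[
\max_{c\in\cC_1\cup\cC_2}|\dev(c,\pi)|
\le C\ell\Bigl\{\sqrt{M/q}+q^2\bigl(\sqrt{|\cC_1|}+\eta\sqrt M\bigr)+q\Gamma\Bigr\}.
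\]
\end{prop}
A random permutation has deviations of order $\sqrt M$. The proposition improves on this for a number of statistics that is nearly linear in $M$.

\begin{thm}[Simultaneous alignment]\label{thm:upper}
Let $2\le k\le N$, $0<\varepsilon<1$, and $R\ge1$, and let the inputs be $\delta$-separated. Suppose that
\begin{equation}\label{eq:upper}
m\ge\max\{C,n,R,k,\delta^{-1},\varepsilon^{-1}\}^{200}
\qquad\text{and}\qquad
m\ge nK\Bigl(\frac{Ck\log m}{\varepsilon}\Bigr)^{32k}.
\end{equation}
With probability at least $1-1/m$ over the initializations, every family of radius $R$ has an alignment with $D_k\le\varepsilon$.
\end{thm}
The alignment does not use the labels. Additional unlabeled inputs can therefore be included, as long as separation holds.

\subsection{A barrier under every alignment}
\begin{thm}[Obstruction to merging]\label{thm:lower}
Let $k\ge2$ and $N\ge2k-1$, and let the inputs be $(r,\kappa)$-regular. Suppose that
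\begin{equation}\label{eq:lower}
\min\Bigl\{\frac{nK}{m},\,d\Bigr\}\ge C_r\kappa^2k^8\log^3(mnNK).
\end{equation}
With probability at least $1-e^{-Nm}$ over the initializations, every family of radius $\sqrt m$ and every alignment satisfy
\[
\binom Nk^{-1}\sum_{|S|=k}L(\theta_S)\ge c_rk^{-5}.
\]
\end{thm}
The radius allows each hidden unit to move by distance one, and the permutations need not preserve the output signs.

\subsection{The threshold for trained networks}
\begin{prop}[Gradient descent solutions]\label{prop:gd}
Under Definition~\ref{def:gd}, each run satisfies $L(\theta^i)=0$ and $\|W^i-W^{i,0}\|_F\le m^{1/200}$ with probability at least $1-m^{-6}$.
\end{prop}

\begin{thm}[Merging threshold]\label{thm:threshold}
Fix $k\ge2$ and let $N\ge k$. Under Definition~\ref{def:gd}, each of the following holds with probability at least $1-2/m$.
\begin{enumerate}[label=(\roman*)]
\item If $N\le(m/n)^{1/(k-1)}(\log m)^{-129}$, then some alignment has $B_k\le(\log m)^{-2}$.
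\item If $N\ge(m/n)^{1/(k-1)}(\log m)^{4}$, then every alignment has $B_k\ge c_rk^{-5}$.
\end{enumerate}
\end{thm}
For example, take $N=\lfloor m^{3/4}\rfloor$. All segments between the networks can be flattened simultaneously. Yet every alignment leaves an average of three networks with loss bounded away from zero.

\section{The capacity of a convex basin}\label{sec:hull}
Theorems~\ref{thm:upper} and~\ref{thm:lower} allow $k$ to grow with $N$, so they also apply to the whole convex hull.

\begin{thm}[Logarithmic capacity]\label{thm:hull}
Under Definition~\ref{def:gd}, each of the following holds with probability at least $1-2/m$.
\begin{enumerate}[label=(\roman*)]
\item If $2\le N\le\log m/(500\log\log m)$, then some alignment has $B_N\le(\log m)^{-10}$.
\item If $N\ge2\log_2m$, then every alignment has $B_N\ge c_r(\log m)^{-5}$.
\end{enumerate}
\end{thm}
At tolerance $(\log m)^{-10}$, a common convex basin therefore requires width exponential in the number of networks, throughout the range of Definition~\ref{def:gd}.

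\section{Sampled mixtures do not certify convexity}\label{sec:tests}
An experiment can evaluate only part of the hull, typically the segments and the average of all the networks. An alignment fitted to those mixtures can pass the test when no convex basin exists.

\begin{prop}[Flat tests with a constant hull barrier]\label{prop:tests}
Under Definition~\ref{def:gd}, let $N=\lfloor m^{1/200}\rfloor$, and let $\mathcal M\subset\Delta_N$ have at most $\sqrt m$ elements. With probability at least $1-4/m$, some alignment satisfies $L(\theta_\lambda)\le m^{-1/100}$ for all $\lambda\in\Delta_2\cup\mathcal M$, while every alignment satisfies $B_N\ge c_r$.
\end{prop}
The alignment depends on $\mathcal M$. A test of convexity should therefore use mixtures drawn after the permutations have been fixed.

\section{Discussion}\label{sec:discussion}
In this model, a permutation removes barriers because it has enough freedom to fit a list of constraints. Apart from preserving output signs, our construction makes no attempt to match most units with similar ones. Theorem~\ref{thm:lower} shows that no other strategy merges substantially more networks in the stated range of widths. Successful merging of a few networks is thus weak evidence for a convex basin shared by all solutions.

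The scope is restricted in several ways. The networks have one hidden layer and fixed, balanced output signs. The loss is evaluated on a finite set of inputs. The construction needs training to stay near initialization, and its exponents have not been optimized. The obstruction uses the output scale $m^{-1/2}$, at which fluctuations of the initial weights are visible in the output. It makes no claim about mean-field scaling or about widths exponential in the dimension, where similar units can be matched.

Some quantitative gaps remain. The threshold for fixed $k$ is determined up to powers of $\log m$, and the hull capacity up to a factor of order $\log\log m$. For the hull at a constant tolerance, our bounds do not match. If $A$ is fixed and $m\le N^A$, then Theorem~\ref{thm:threshold} with $k=\lceil A\rceil+2$ gives $B_N\ge c_r(A+3)^{-5}$. This excludes a width bound that is polynomial in $N$, $n$, and the inverse tolerance. We do not know whether, for each fixed tolerance, some polynomial in $N$ and $n$ suffices.

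\appendix
\section{Proofs of the main results}\label{app:main}
We write $\gamma$ for standard Gaussian measure in the dimension indicated by the context, and $\phi$ for the standard normal density. Besides Bernstein's inequality and Sauer's lemma, we use the following published results.
\begin{enumerate}[label=(F\arabic*)]
\item The mean of $q$ values sampled without replacement from a population in $[-b,b]$ differs from the population mean by more than $tb/\sqrt q$ with probability at most $2e^{-ct^2}$ \citep{Hoeffding1963}. Consider a function of independent uniform permutations of total length $M$ that changes by at most $b$ under a transposition. It differs from its mean by more than $tb\sqrt M$ with probability at most $2e^{-ct^2}$ \citep{Maurey1979}.
\item If $v_1,\ldots,v_s$ have Euclidean norm at most one and $\mathcal K$ is a closed symmetric convex set with $\gamma(\mathcal K)\ge1/2$, then some signed sum $\sum_b\pm v_b$ lies in $5\mathcal K$ \citep{Banaszczyk1998}.
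\item For $M\le m$ independent samples from a law $\mu$ on $\R^2$, with probability at least $1-m^{-10}$, the number of samples in every product of intervals $I$ differs from $M\mu(I)$ by at most $C\{\sqrt{M\mu(I)\log m}+\log m\}$. This is the relative deviation inequality of Vapnik and Chervonenkis; see \citet{BBL2005}.
\item For a closed set $\cA$ and $Z\sim\gamma$, $\E\dist(Z,\cA)^2\le2\log\{1/\gamma(\cA)\}$. This is the inequality of \citet{Talagrand1996} applied to $\gamma(\,\cdot\mid\cA)$.
\item If $T$ is a smooth map between Euclidean spaces with bounded Jacobian $J$, the function $\Phi$ is convex, and $Z,Z'\sim\gamma$ are independent, then $\E\Phi(T(Z)-\E T(Z))\le\E\Phi(\tfrac\pi2J(Z)Z')$ \citep{Pisier1986}.
\item Independent positive semidefinite $Q\times Q$ matrices with $\|A_j\|_\op\le b$ satisfy $\E\|\sum_jA_j\|_\op\le2\|\sum_j\E A_j\|_\op+b\log Q$ \citep[Theorem~5.1.1]{Tropp2015}.
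\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:round}}
\begin{proof}
Only entries $c(j,j')$ with $j,j'$ in the same group matter. Subtract from each such entry the average of its column over the group. This preserves $\dev(c,\pi)$ and at most doubles the bounds on the entries. Column sums within groups now vanish, so $\dev(c,\pi)=\sum_jc(j,\pi(j))$.

Split the rows of each group at random into blocks of size $q$, leaving fewer than $q$ rows unused. For $j$ in a block, let $\bar c(j,j')$ be the average of $c(\cdot,j')$ over that block. Set $\bar c=0$ on unused rows. By (F1) and a union bound, some split has $|\bar c|\le C\sqrt{\ell/q}$ for every matrix in $\cC_1\cup\cC_2$. Each column sum of $\bar c$ within a group has absolute value at most $2q$. Hence, for a uniform admissible $\pi_0$, the mean of $\sum_j\bar c(j,\pi_0(j))$ has absolute value at most $2q\Gamma$. By the second part of (F1), we can fix $\pi_0$ so that
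\begin{equation}\label{eq:blockmean}
\Bigl|\sum_j\bar c(j,\pi_0(j))\Bigr|\le C\ell\sqrt{M/q}+2q\Gamma
\qquad(c\in\cC_1\cup\cC_2).
\end{equation}

In each block, consider the $q$ cyclic shifts of the columns assigned to it by $\pi_0$. If the contribution of every block is averaged over its shifts, the total is the sum in \eqref{eq:blockmean}. We select one shift per block in $\log_2q$ rounds. In a round, divide the remaining shifts of block $b$ into two equal parts and keep one part. This changes the averaged contribution of the block by $\pm v_b(c)$, where $|v_b(c)|\le2q$ on $\cC_1$ and $|v_b(c)|\le2q\eta$ on $\cC_2$.

Let $e_b$ be the coordinate vector indexed by $b$. Apply (F2) to the vectors
\[
\frac1{\sqrt2}\Bigl(\Bigl(\frac{v_b(c)}{2q\sqrt{|\cC_1|}}\Bigr)_{c\in\cC_1},\ e_b\Bigr)
\]
and to the set of $(u,u')$ with $|u_c|\le2\sqrt\ell$ for $c\in\cC_1$ and $|\sum_bu'_bv_b(c)|\le4q\eta\sqrt{M\ell}$ for $c\in\cC_2$. Each constraint fails with Gaussian probability at most $e^{-2\ell}$, so this set has measure at least $1/2$. We obtain signs for which every total changes by at most $Cq\sqrt\ell(\sqrt{|\cC_1|}+\eta\sqrt M)$. Sum over the rounds, add \eqref{eq:blockmean}, and add $2q\Gamma$ for the unused rows, on which we keep $\pi_0$.
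\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Put $M=m/2$, $P=m^{1/200}$, and $V=10\sqrt{\log m}$. By \eqref{eq:upper}, each of $n,R,k,\delta^{-1},\varepsilon^{-1}$ is at most $P$, and $N\le m$. In this proof, $\lesssim$ hides an absolute constant times a fixed power of $\log m$.

Let $g^i_{jp}=w^{i,0}_j\cdot x_p$. Each network has two halves, according to the sign of $a_j$. By (F3) and Gaussian tails, the following event has probability at least $1-1/m$. All $|g^i_{jp}|$ are at most $V-1$, and for every half of every network, all $p,p'$, and every product of intervals $I$,
\begin{equation}\label{eq:counts}
\bigl|\#\{j:(g^i_{jp},g^i_{jp'})\in I\}-M\mu_{pp'}(I)\bigr|\lesssim\sqrt{M\mu_{pp'}(I)}+1,
\end{equation}
where $\mu_{pp'}$ is the law of the pair. Fix initializations in this event and any family of radius $R$.

\textbf{Reduction to one half.}
We permute units only within halves. For one half, write $z^i_{jp}=w^i_j\cdot x_p$ and
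\[
U(\lambda,p)=\sum_{j}\Bigl|\sum_i\lambda_iz^i_{\pi^i(j),p}\Bigr|.
\]
We will construct permutations and numbers $o_{ip}$ such that
\begin{equation}\label{eq:goal}
\Bigl|U(\lambda,p)-\Psi(\lambda,p)-\sum_i\lambda_io_{ip}\Bigr|\le\frac{\varepsilon\sqrt M}2
\qquad(\lambda\in\Delta_k,\ p\le n),
\end{equation}
where $\Psi$ is deterministic and is the same for both halves. This suffices. Indeed, $\sigma(t)=(t+|t|)/2$, so $f_{\theta_\lambda}(x_p)$ is a linear function of $\lambda$ plus the difference of the two sums $U$ divided by $2\sqrt m$. The terms $\Psi$ cancel, and $f_{\theta_\lambda}(x_p)$ is within $\varepsilon/2$ of a linear function on $\Delta_k$. Applying this at $\lambda$ and at the vertices gives $D_k\le\varepsilon$.

For each $i,p$ we have $\sum_j(z^i_{jp}-g^i_{jp})^2\le P^2$. For the analysis, replace $z^i_{jp}$ by $g^i_{jp}$ whenever they differ by more than $M^{-1/4}$. Under any permutations, this changes $U$ by at most $P^2M^{1/4}\lesssim\sqrt MP^{-2}$. From now on, $|z^i_{jp}-g^i_{jp}|\le M^{-1/4}$ and $|z^i_{jp}|\le V$.

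\textbf{The bias profile of one network.}
Fix a network and omit its index. With $g\sim N(0,1)$, define the even function
\[
H_p(t)=\frac1{\sqrt M}\sum_j\bigl\{\max(|z_{jp}|,|t|)-\E\max(|g|,|t|)\bigr\}.
\]
Put $\tau=P^{-6}$ and $V_0=\sqrt{2\log(1/\tau)}$. We claim that
\begin{equation}\label{eq:profile}
|H_p|\lesssim P,\qquad
|H_p(t)-H_p(t')|\lesssim P^{-2}\ \ \text{if }|t-t'|\le\tau,\qquad
|H_p(t)|\lesssim P^{-2}\ \ \text{if }|t|\ge V_0.
\end{equation}
With $g_{jp}$ in place of $z_{jp}$, the function equals
\[
\frac1{\sqrt M}\int_{|t|}^\infty\bigl[\#\{j:|g_{jp}|>u\}-M\PP(|g|>u)\bigr]\,du.
\]
By \eqref{eq:counts} and $|g_{jp}|\le V$, its supremum and Lipschitz constant are $\lesssim1$, and its absolute value is $\lesssim\sqrt\tau$ for $|t|\ge V_0$. The remaining part of $\sqrt MH_p$ has summands $\max(|z_{jp}|,|t|)-\max(|g_{jp}|,|t|)$, bounded in absolute value by $|z_{jp}-g_{jp}|$. Such a summand has the same value at $t$ and $t'$ unless $\bigl||g_{jp}|-|t|\bigr|\le2\tau$. For $|t|\ge V_0$, it vanishes unless $|g_{jp}|\ge V_0-\tau$. Each exceptional set contains $\lesssim\tau M$ indices. Cauchy--Schwarz now proves \eqref{eq:profile}, since $P\sqrt\tau=P^{-2}$.

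Let $\widetilde H_p$ be the convolution of $H_p\ind_{[-V_0,V_0]}$ with a fixed smooth even probability density rescaled to have support $[-\tau,\tau]$. Put $h_p=\widetilde H_p''/(2\phi)$. On the support of $\widetilde H_p$ we have $\phi\ge c\tau$, and its second and third derivatives are $\lesssim P\tau^{-2}$ and $\lesssim P\tau^{-3}$. Therefore
\begin{equation}\label{eq:hbounds}
\sup|H_p-\widetilde H_p|\lesssim P^{-2},\quad
\int(1+t^2)|h_p|\,d\gamma\lesssim P^{13},\quad
\sup|h_p|\lesssim P^{19},\quad
\int|h_p'|\,dt\lesssim P^{25}.
\end{equation}
Since $\widetilde H_p$ is even and compactly supported, integration by parts gives
\begin{equation}\label{eq:hidentity}
\int_0^\infty h_p\,d\gamma=\int_{-\infty}^0h_p\,d\gamma=0,
\qquad
\int|t+u|\,h_p(t)\,d\gamma(t)=\widetilde H_p(u).
\end{equation}

\textbf{Dividing the units into groups.}
Choose $s\in[P^{-18},2P^{-18}]$ so that $Ms/(8n)$ is an integer. Put $\varrho(t)=\phi(t/s)/\phi(t)\le1$, so that $\varrho\,d\gamma$ is $s$ times the law $N(0,s^2)$. There are three \emph{special} groups $A_p,A_p^+,A_p^-$ for each input, and one \emph{bulk} group, denoted by $0$. Their weight functions are
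\[
b_{A_p}(w)=\frac{\varrho(w\cdot x_p)}{4n},\qquad
b_{A_p^\pm}(w)=b_{A_p}(w)\ind\{\pm w\cdot x_p>0\},\qquad
b_0=1-\sum_{G\ne0}b_G.
\]
Reserve $M_G=M\int b_G\,d\gamma$ positions for group $G$, the same positions in every network. These numbers are integers, and the special groups occupy $Ms/2$ positions in total.

Put $\beta=4n/(s^2\sqrt M)$. For the current network, define tilted weights by $\widetilde b_0=b_0$ and
\[
\widetilde b_{A_p}(w)=b_{A_p}(w)\{1-\beta h_p(w\cdot x_p/s)\},
\qquad
\widetilde b_{A_p^\pm}(w)=b_{A_p^\pm}(w)\{1+\beta h_p(w\cdot x_p/s)\}.
\]
As $\beta\sup|h_p|\lesssim P^{-44}$, these weights are nonnegative, and they sum to one almost everywhere. Let $\nu_{G,p}$ and $\zeta_{G,p}$ be the images of $Mb_G\,d\gamma$ and $M(\widetilde b_G-b_G)\,d\gamma$ under $w\mapsto w\cdot x_p$. The first is deterministic and has mass $M_G$. The second has mass zero by \eqref{eq:hidentity}, and has total variation $\lesssim s^{-1}\sqrt MP^{13}\le\sqrt MP^{31}$. Also $\sum_{G\neq0}\zeta_{G,p}=0$.

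For a signed measure $\xi$ of mass zero, let $\|\xi\|_\infty$ and $\|\xi\|_1$ be the supremum and $L^1$ norms of its distribution function. Then $|\int u\,d\xi|\le\operatorname{Lip}(u)\|\xi\|_1$. Every such measure below is dominated by $CM\gamma$ outside $[-V,V]$, so $\|\xi\|_1\lesssim\|\xi\|_\infty+1$.

We claim that the units can be divided into groups of sizes $M_G$ so that
\begin{equation}\label{eq:groups}
\Bigl\|\sum_{j\in G}\delta_{g_{jp}}-\nu_{G,p}-\zeta_{G,p}\Bigr\|_\infty\lesssim\sqrt{Ms/n}
\qquad(G\ne0,\ p\le n).
\end{equation}
First compare $\sum_j\widetilde b_G(w_j^0)\ind\{g_{jp}\le t\}$ with $M$ times the corresponding Gaussian integral. Write $\varrho=\int_0^1\ind\{\varrho>u\}\,du$, where each level set is an interval. By \eqref{eq:counts} and Jensen's inequality, $b_G$ contributes an error $\lesssim(\sqrt{Ms}+1)/n$. The difference $\widetilde b_G-b_G$ is a compactly supported function of one preactivation, with total variation $\lesssim\beta P^{25}/n$. Writing it as a signed mixture of indicators of half-lines, \eqref{eq:counts} gives an error $\lesssim s^{-2}P^{25}\le P^{61}$. Both errors are $\lesssim\sqrt{Ms/n}$. These estimates are deterministic on our event, so the dependence of $h_p$ on the weights is harmless.

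Now assign the units independently, placing $j$ in $G$ with probability $\widetilde b_G(w_j^0)$. The counts in a special group have variance $\lesssim Ms/n$. Bernstein's inequality and a union bound over $G$, $p$, and the $M+1$ distinct thresholds give an outcome with additional error $\lesssim\sqrt{Ms/n}$. The threshold $t=\infty$ shows that the size of each special group is correct up to the same error. Moving that many units to or from the bulk makes all sizes exact and proves \eqref{eq:groups}.

On special units, replace $z_{jp}$ by $g_{jp}$ in the analysis. By Cauchy--Schwarz, the total absolute change is at most $P\sqrt{Ms}\lesssim\sqrt MP^{-8}$ for each $p$. This also bounds the change in $U$. The first estimate in \eqref{eq:hbounds} remains true when $H_p$ is recomputed from the new values and $\widetilde H_p$ is kept. Define
\[
\xi_{G,p}=\sum_{j\in G}\delta_{z_{jp}}-\nu_{G,p},
\qquad
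\xi_p=\sum_G\xi_{G,p}=\sum_j\delta_{z_{jp}}-M\gamma.
\]
From \eqref{eq:counts} and the two bounds on $z_{jp}-g_{jp}$, we have $\|\xi_p\|_1\lesssim P\sqrt M$ and $\|\xi_p\|_\infty\lesssim M^{3/4}$. By \eqref{eq:groups}, in either norm,
\begin{equation}\label{eq:xi}
\|\xi_{0,p}-\xi_p\|\le\sum_{G\ne0}\|\xi_{G,p}-\zeta_{G,p}\|\lesssim\sqrt{Msn}\lesssim\sqrt MP^{-8},
\qquad
\|\xi_{G,p}\|\lesssim\sqrt MP^{31}\quad(G\ne0).
\end{equation}
Carry out this construction separately for every network, and restore the index $i$.

\textbf{Expansion of the mean.}
Place the units of each group uniformly at random in its reserved positions, independently across groups and networks. Fix $\lambda\in\Delta_k$ and $p$, and let sums and products over $i$ run over the support of $\lambda$. The mean of $U(\lambda,p)$ is
\[
\overline U(\lambda,p)=\sum_GM_G\int\Bigl|\sum_i\lambda_it_i\Bigr|\prod_i\frac{(\nu_{G,p}+\xi^i_{G,p})(dt_i)}{M_G}.
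\]
Let $\Psi(\lambda,p)$ be the same expression with every $\xi$ set to zero. Telescoping the product twice gives
\begin{equation}\label{eq:expansion}
\overline U(\lambda,p)=\Psi(\lambda,p)+\sum_i\sum_G\int u_{i,G}\,d\xi^i_{G,p}+\mathrm{Rem},
\qquad
u_{i,G}(t)=\E\Bigl|\lambda_it+\sum_{i'\ne i}\lambda_{i'}Y_{i'}\Bigr|,
\end{equation}
where the $Y_{i'}$ are independent with law $\nu_{G,p}/M_G$. The remainder has one term for each group and each pair $i<i'$. That term is an average over $y$ of
\[
\frac1{M_G}\iint|\lambda_it+\lambda_{i'}t'+y|\,d\xi^{i'}_{G,p}(t')\,d\xi^i_{G,p}(t).
\]
The inner integral has derivative $\lambda_i\int\sgn(\lambda_it+\lambda_{i'}t'+y)\,d\xi^{i'}_{G,p}(t')$ in $t$. Hence the term has absolute value at most $2\lambda_i\|\xi^i_{G,p}\|_1\|\xi^{i'}_{G,p}\|_\infty/M_G$. By \eqref{eq:xi},
\[
|\mathrm{Rem}|\lesssim kPM^{1/4}+kn\frac{MP^{62}}{Ms/n}\lesssim P^{83}\lesssim\sqrt MP^{-2}.
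\]

\textbf{Cancellation of the first-order terms.}
Each $u_{i,G}$ is $\lambda_i$-Lipschitz. By \eqref{eq:xi}, we may replace $\xi^i_{0,p}$ by $\xi^i_p$, and every special $\xi^i_{G,p}$ by $\zeta^i_{G,p}$, at total cost $\lesssim\sqrt MP^{-8}$. Fix $i$, let $Y\sim N(0,\|\lambda\|_2^2-\lambda_i^2)$, and put $u(t)=\E|\lambda_it+Y|$. There are four kinds of terms.

The bulk law is within $s/2$ of $\gamma$ in total variation, so $u_{i,0}-u$ is $\lambda_iks$-Lipschitz. Replacing $u_{i,0}$ by $u$ costs $\lesssim\lambda_i\sqrt MP^{-16}$. The identity $|t+y|+|t-y|=2\max(|t|,|y|)$ and the symmetry of $Y$ give
\[
\int u\,d\xi_p^i=\lambda_i\sqrt M\,\E H^i_p(Y/\lambda_i).
\]

In the group $A_p$, the reference law is $N(0,s^2)$, so $u_{i,A_p}(st)=su(t)$. By the choice of $\beta$ and \eqref{eq:hidentity},
\[
\int u_{i,A_p}\,d\zeta^i_{A_p,p}=-\frac{Ms}{4n}\,\beta s\int u\,h^i_p\,d\gamma=-\lambda_i\sqrt M\,\E\widetilde H^i_p(Y/\lambda_i).
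\]
By \eqref{eq:hbounds}, this cancels the bulk term up to an error $\lesssim\lambda_i\sqrt MP^{-2}$.

In each of $A_p^+$ and $A_p^-$, all reference preactivations have the same sign. On the support of $\zeta^i_{A_p^\pm,p}$, the function $u_{i,A_p^\pm}(t)$ therefore equals $\lambda_i|t|$ plus a constant. By \eqref{eq:hidentity}, these two groups together contribute exactly $\lambda_io_{ip}$, where $o_{ip}=\sqrt M\widetilde H^i_p(0)$.

Finally, let $G$ be one of the three groups of another input $p'$, and put $\rho=x_p\cdot x_{p'}$. Both $b_G$ and $\widetilde b_G$ depend only on $w\cdot x_{p'}$. Thus $w\cdot x_p$ is $\rho\,w\cdot x_{p'}$ plus an independent $N(0,1-\rho^2)$ variable under either weight. Put $v(y)=\E|\rho y+\sqrt{1-\rho^2}\|\lambda\|_2\,g|$. This function is even and satisfies $|v''|\le\sqrt{k/\delta}\le P$. The contribution of $G$ is
\[
\pm\frac{\sqrt M}{s}\int\E\bigl[v(s\lambda_it+sY')-v(0)\bigr]h^i_{p'}(t)\,d\gamma(t),
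\]
where the integral is over the line or a half-line ending at zero, and $\E Y'^2\le1$. The subtraction of $v(0)$ is allowed by \eqref{eq:hidentity}. Since $|v(y)-v(0)|\le Py^2$, the contribution is $\lesssim\sqrt MsP^{14}\lesssim\sqrt MP^{-4}$ in absolute value. There are at most $3nk\le3P^2$ such terms.

Substitution in \eqref{eq:expansion} yields
\begin{equation}\label{eq:mean}
\Bigl|\overline U(\lambda,p)-\Psi(\lambda,p)-\sum_i\lambda_io_{ip}\Bigr|\lesssim\sqrt MP^{-2}
\qquad(\lambda\in\Delta_k,\ p\le n).
\end{equation}
Since $\varepsilon\ge P^{-1}$ and $m$ exceeds a large constant, this error and the two replacements of preactivations total at most $\varepsilon\sqrt M/4$.

\textbf{Fixing the permutations.}
We fix the arrangements within groups for networks $1,\ldots,N$ in turn. Let $U_i$ be the conditional mean of $U$ after the first $i$ have been fixed, so $U_0=\overline U$ and $U_N=U$. By independence, $U_i(\lambda,p)=U_{i-1}(\lambda,p)$ when $\lambda_i=0$. Relabel the units of network $i$ so that each group of units is indexed by its reserved positions. Then
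\[
U_i(\lambda,p)-U_{i-1}(\lambda,p)=V\dev(c_{\lambda,p},\pi^i),
\qquad
c_{\lambda,p}(j,j')=\frac1V\E\Bigl|\lambda_iz^i_{j'p}+\sum_{i'\ne i}\lambda_{i'}z^{i'}_{\pi^{i'}(j),p}\Bigr|,
\]
where the expectation is over the permutations with $i'>i$. The entries of $c_{\lambda,p}$ lie in $[0,1]$ and are $1$-Lipschitz in $\lambda$ for the $\ell_1$ norm.

Put $X=C_0k(\log m)/\varepsilon$, where $C_0$ is the constant in the second condition of \eqref{eq:upper}. Let $\eta=X^{-15}$, and let $q$ be a power of two in $[X^6,2X^6]$. Exactly $K$ faces with $k$ vertices contain vertex $i$. In each, take an $\eta$-net of size at most $(3/\eta)^k$ and an $M^{-1}$-net of size at most $(3M)^k$, both for the $\ell_1$ norm. Let $\cC_1$ contain $c_{\lambda,p}$ for every $p$ and every point of a coarse net. Let $\cC_2$ contain $c_{\lambda',p}-c_{\lambda,p}$ for every $p$ and every point $\lambda'$ of a fine net, where $\lambda$ is a nearest coarse point. By \eqref{eq:upper},
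\begin{equation}\label{eq:netsize}
|\cC_1|\le nKX^{16k}\le mX^{-30},
\qquad \ell\le Ck\log m.
\end{equation}
Choose $\pi^i$ by Proposition~\ref{prop:round}, with $\Gamma=3n+1$. Passing from a fine net to its face changes a deviation by at most $2$.

A given $\lambda\in\Delta_k$ is affected by at most $k$ of the $N$ steps. Moreover, $kV\ell\le C\varepsilon X^2$ and $nX^9\lesssim P^{19}$. Consequently
\[
|U(\lambda,p)-\overline U(\lambda,p)|
\le C\varepsilon X^2\bigl\{X^{-3}\sqrt M+X^{12}X^{-15}\sqrt m+nX^6\bigr\}
\le\frac{C\varepsilon\sqrt M}{X}.
\]
For large $C_0$ this is at most $\varepsilon\sqrt M/4$. Together with \eqref{eq:mean}, it proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $\ell=\log(mnNK)$ and $Q=n\binom Nk=nNK/k$. Vectors in $\R^Q$ are indexed by pairs $(p,S)$ with $|S|=k$.

First fix a deterministic alignment. The permuted signs $a^i_j\in\{\pm1\}$ are deterministic, and the permuted initial weights form a standard Gaussian array $Z=(z^i_j)\in\R^{Nmd}$. For any array $W$, write $w_j=(w_j^1,\ldots,w_j^N)\in\R^{Nd}$. Put
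\[
\bar a_{Sj}=\frac1k\sum_{i\in S}a^i_j,\qquad
u_{pS}=\frac1k\ind_S\otimes x_p,\qquad
F_{pS}(W)=\frac1{\sqrt m}\sum_j\bar a_{Sj}\sigma(u_{pS}\cdot w_j)-y_p.
\]
Then $\|F(W)\|^2/Q$ is the mean loss of the $k$-fold averages. For each $j$, the mean of $a^i_ja^{i'}_j$ over $i\ne i'$ is at least $-1/(N-1)$. The mean $\alpha$ of $\bar a_{Sj}^2$ over $S$ and $j$ therefore satisfies
\begin{equation}\label{eq:alpha}
\alpha\ge\frac1k\Bigl(1-\frac{k-1}{N-1}\Bigr)\ge\frac1{2k}.
\end{equation}
Each network belongs to $K$ sets $S$. Regularity thus gives, for $v=(v^1,\ldots,v^N)\in\R^{Nd}$,
\begin{equation}\label{eq:frame}
\sum_{p,S}\sum_{i\in S}(v^i\cdot x_p)^2\le\frac{\kappa nK}{d}\|v\|^2.
\end{equation}

\textbf{An oscillating test.}
Let $\mathrm{He}_l$ be the monic Hermite polynomials and let $\iota=\sqrt{-1}$. By linear independence, there are smooth compactly supported real functions $e_0,\ldots,e_{r-1}$ with $\int e_l\mathrm{He}_{l'}\,d\gamma=\ind\{l=l'\}$ for $l,l'<r$. Define
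\[
\chi(t)=e^{\iota\omega t}-e^{-\omega^2/2}\sum_{l<r}(\iota\omega)^le_l(t),
\qquad
\psi(t_1,\ldots,t_k)=-\operatorname{Re}\prod_{i=1}^k\chi(t_i).
\]
Since $\int e^{\iota\omega t}\mathrm{He}_l\,d\gamma=(\iota\omega)^le^{-\omega^2/2}$, the function $\chi$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $r$. In particular, it has mean zero. Take $\omega^2=C_r\log(2k)$, with $C_r$ so large that $\chi(t)-e^{\iota\omega t}$ and its derivative are bounded by $(100k^2\omega^2)^{-1}$. Then
\[
|\psi|\le2,\qquad|\partial_i\psi|\le2\omega,\qquad
\Bigl|\psi(t)+\cos\Bigl(\omega\sum_it_i\Bigr)\Bigr|\le\frac1{50k\omega^2}.
\]
Two integrations by parts and the Riemann--Lebesgue lemma give $\int_0^\infty t\phi(t)\cos(ut)\,dt=-\{\phi(0)+o(1)\}u^{-2}$ as $u\to\infty$. Apply this with $u=\omega\sqrt k$, and recall that $\phi(0)>1/4$. For large $C_r$,
\begin{equation}\label{eq:correlation}
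b:=\int\psi(t)\,\sigma\Bigl(\frac1k\sum_it_i\Bigr)d\gamma(t)\ge\frac1{5k^{3/2}\omega^2}.
\end{equation}
Define $T=T(Z)\in\R^Q$ by
\[
T_{pS}=\frac1{\sqrt m}\sum_j\bar a_{Sj}\,\psi\bigl((z^i_j\cdot x_p)_{i\in S}\bigr).
\]
The positions $j$ are independent and $\psi$ has mean zero. Hence
\begin{equation}\label{eq:signal}
\E T=0,\qquad\E\|T\|^2\le4Q\alpha,\qquad\E\langle T,F(Z)\rangle=Q\alpha b.
\end{equation}

\textbf{The Jacobian of the test.}
Write the Jacobian of $T$ as $J=m^{-1/2}[J_1\ \cdots\ J_m]$. The blocks $J_j\in\R^{Q\times Nd}$ are independent. Cauchy--Schwarz and \eqref{eq:frame} give $\|J_j\|_\op^2\le4k\omega^2\kappa nK/d$. The entry of $\E J_jJ_j\tp$ at $(p,S),(p',S')$ is
\[
\bar a_{Sj}\bar a_{S'j}\,(x_p\cdot x_{p'})\sum_{i\in S\cap S'}
\E\Bigl[\partial_i\psi\bigl((z^l_j\cdot x_p)_{l\in S}\bigr)\,\partial_i\psi\bigl((z^l_j\cdot x_{p'})_{l\in S'}\bigr)\Bigr].
\]
If $S\ne S'$, integration over a network in $S\setminus S'$ shows that the entry is zero. Suppose $S=S'$. Since $k\ge2$, the function $\partial_i\psi$ contains an undifferentiated factor $\chi$, so its Hermite expansion has no terms of degree less than $r$. The two Gaussian arguments have cross-covariance $(x_p\cdot x_{p'})I_k$. The Hermite expansion therefore bounds the entry in absolute value by $4k\omega^2|x_p\cdot x_{p'}|^r$. By regularity, all absolute row sums are at most $8k\omega^2$. Now (F6) gives
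\begin{equation}\label{eq:jacobian}
\E\|JJ\tp\|_\op\le Ck\omega^2\Bigl(1+\frac{\kappa nK\ell}{md}\Bigr).
\end{equation}

\textbf{Stability of the correlation.}
Define a seminorm on $\R^Q$ by
\[
\|t\|_\star=\max_{j\le m}\ \max_{w\in\R^{Nd}}
\Bigl\|\sum_{p,S}t_{pS}\,\bar a_{Sj}\,\ind\{u_{pS}\cdot w>0\}\,u_{pS}\Bigr\|.
\]
The contribution of position $j$ to $\langle t,F(W)\rangle$ is continuous and piecewise linear in $w_j$, with gradient of norm at most $m^{-1/2}\|t\|_\star$. Summing over $j$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:lipschitz}
|\langle t,F(W)-F(W')\rangle|\le\|t\|_\star\|W-W'\|
\qquad\text{for all }t,W,W'.
\end{equation}

By Sauer's lemma, the indicators in the seminorm take at most $(Q+1)^{Nd}$ patterns. The unit sphere of $\R^{Nd}$ has a $1/2$-net of size at most $5^{Nd}$. Thus $\|t\|_\star$ is at most twice the maximum of $e^{CNd\ell}$ fixed linear forms in $t$. By \eqref{eq:frame}, the coefficient vector of each form has squared norm at most
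\[
\max_{\|v\|=1}\sum_{p,S}(u_{pS}\cdot v)^2\le\frac{\kappa nK}{kd}.
\]
The Gaussian maximal inequality shows that a centered Gaussian vector $Y$ with covariance $\Sigma$ satisfies $\E\|Y\|_\star^2\le C\kappa Q\ell\|\Sigma\|_\op$. Apply (F5) with $\Phi=\|\cdot\|_\star^2$, condition on $Z$, and use \eqref{eq:jacobian}. This gives
\begin{equation}\label{eq:star}
\E\|T\|_\star^2\le C\kappa Q\ell\,k\omega^2\Bigl(1+\frac{\kappa nK\ell}{md}\Bigr).
\end{equation}

\textbf{Distance to the mergeable arrays.}
Put $\varepsilon_0=b^2/(32k)$, which is at least $c_rk^{-5}$ by \eqref{eq:correlation}. Let $\cA_0=\{W:\|F(W)\|^2\le Q\varepsilon_0\}$. If this set is empty, the present alignment cannot violate the theorem, so assume it is not. Applying \eqref{eq:lipschitz} to $Z$ and a nearest point of $\cA_0$,
\[
\langle T,F(Z)\rangle\le\|T\|\sqrt{Q\varepsilon_0}+\|T\|_\star\dist(Z,\cA_0).
\]
By \eqref{eq:alpha} and \eqref{eq:signal}, the left side has mean $Q\alpha b$, and the first term on the right has mean at most $2Q\sqrt{\alpha\varepsilon_0}\le Q\alpha b/2$. Cauchy--Schwarz and \eqref{eq:star} give
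\[
\E\dist(Z,\cA_0)^2\ge\frac{(Q\alpha b/2)^2}{\E\|T\|_\star^2}
\ge\frac{cN\min\{nK,md\}}{\kappa^2k^7\omega^6\ell^2}.
\]
Since $\omega^6\le C_rk$, condition \eqref{eq:lower} makes the right side at least $9Nm\ell$.

\textbf{Selection of the alignment.}
Let $\cA$ be the set of arrays within distance $\sqrt{Nm}$ of $\cA_0$. The triangle inequality in $L^2$ gives $\E\dist(Z,\cA)^2\ge4Nm\ell$. By (F4), $\gamma(\cA)\le e^{-2Nm\ell}$. If some family of radius $\sqrt m$ has mean merged loss at most $\varepsilon_0$ under the fixed alignment, then $Z\in\cA$. There are $(m!)^N\le e^{Nm\ell}$ alignments, and a union bound completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gd}}
\begin{proof}
We give the argument of \citet{Du2019} for balanced signs. Let $\Theta$ have entries $\rho\{1/4+(\arcsin\rho)/(2\pi)\}$, where $\rho=x_p\cdot x_{p'}$. The factor in braces is the probability that a Gaussian unit is active at both inputs. The power series in $\rho$ has nonnegative coefficients, and the coefficient of $\rho^{2r}$ is positive. Entrywise powers of a Gram matrix are positive semidefinite, and the power $2r$ has off-diagonal entries at most $n^{-2}$. Hence $\mu I\preceq\Theta\preceq nI$ for some $\mu>0$ depending only on $r$.

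With probability at least $1-m^{-6}$, the conclusion of (F3) holds for every pair of preactivations, and the initial residual vector satisfies $\|e_0\|\le C\sqrt{n\log m}$. The latter follows from Gaussian concentration, since each initial output has mean zero and is $1$-Lipschitz in $W$.

For some $\eta\in(0,1/n]$, a step subtracts $\eta m^{-1/2}a_j\sum_pe_{t,p}\ind\{w_j\cdot x_p>0\}x_p$ from $w_j$. Therefore $e_{t+1}=(I-\eta\Theta_t)e_t$, where
\[
(\Theta_t)_{pp'}=\frac{x_p\cdot x_{p'}}m\sum_js_{jp}\ind\{w_j\cdot x_{p'}>0\}
\]
and $s_{jp}\in[0,1]$ is the secant slope of $\sigma$ between consecutive preactivations, or its derivative if they coincide. Suppose that $\|e_{t'}\|\le(1-\eta\mu/2)^{t'}\|e_0\|$ for $t'\le t$. Up to time $t+1$, every unit then moves by at most
\[
\frac{2\sqrt n\|e_0\|}{\mu\sqrt m}\le\zeta:=C_rn\sqrt{\frac{\log m}m}.
\]
Slopes and indicators equal the initial activation indicators except where an initial preactivation lies in $[-\zeta,\zeta]$. By (F3), $\|\Theta_t-\Theta\|_\op\le Cn\zeta\le\mu/2$, which continues the induction. The steps are summable and the limit has zero loss. Its displacement is at most $\zeta\sqrt m\le m^{1/200}$, because $n\le m^{1/201}$ and $m$ is large.
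\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
Since $n\ge d$ is large, regular inputs are $1/2$-separated.

For (i), Proposition~\ref{prop:gd} gives a family of radius $m^{1/200}$ with zero loss, except with probability $m^{-5}$. We have $nK\le nN^{k-1}\le m(\log m)^{-129(k-1)}$ and $129(k-1)>64k$. Hence \eqref{eq:upper} holds with $\varepsilon=1/\log m$, and Theorem~\ref{thm:upper} gives $B_k\le D_k^2\le(\log m)^{-2}$.

For (ii), discarding networks cannot increase $B_k$. Keep the first $N_0=\lceil(m/n)^{1/(k-1)}(\log m)^4\rceil\le m^2$. For this subfamily, $nK/m\ge c_k(\log m)^4$ and $\log(mnN_0K)\le C_k\log m$. Also $d\ge(\log m)^{12}$, so \eqref{eq:lower} holds. By Proposition~\ref{prop:gd}, these networks have zero loss and radius at most $\sqrt m$, except with probability $m^{-4}$. Theorem~\ref{thm:lower} gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:hull}}\label{app:hull}
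\begin{proof}
For (i), take $k=N$, so that $K=1$, and take $\varepsilon=(\log m)^{-5}$. For large $m$,
\[
\Bigl(\frac{Ck\log m}{\varepsilon}\Bigr)^{32k}\le\{C(\log m)^7\}^{32N}\le\sqrt m\le\frac mn.
\]
Proposition~\ref{prop:gd} and Theorem~\ref{thm:upper} give $B_N\le\varepsilon^2$.

For (ii), put $k=\lfloor\log_2m\rfloor$ and keep the first $2k-1$ networks. Then $K=\binom{2k-2}{k-1}$ lies between $m^2/(32k)$ and $m^2$. The right side of \eqref{eq:lower} is at most $C_r\kappa^2(\log m)^{11}$. This is smaller than both $nK/m$ and $d$ when $d$ is large. Proposition~\ref{prop:gd} and Theorem~\ref{thm:lower} give $B_N\ge c_rk^{-5}$ for every alignment.
\end{proof}

\section{Proof of Proposition~\ref{prop:tests}}\label{app:tests}
\begin{proof}
Use the notation of the proof of Theorem~\ref{thm:upper}, with $k=N\le P$ and $\varepsilon=P^{-1}$. Proposition~\ref{prop:gd} supplies the radius bound. The derivation of \eqref{eq:mean} uses only the first condition in \eqref{eq:upper} and $N\le m$. It therefore applies to all of $\Delta_N$.

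When fixing the permutation of network $i$, take the two nets only on the segments containing vertex $i$, and add to $\cC_1$ the matrices $c_{\lambda,p}$ with $\lambda\in\mathcal M$ and $p\le n$. Here $X\lesssim P^2$, so
\[
|\cC_1|\le n\bigl(\sqrt m+9NX^{30}\bigr)\lesssim P^{101},
\qquad
|\cC_1|X^{30}\lesssim P^{161}.
\]
Thus $|\cC_1|\le mX^{-30}$ and $\ell\le C\log m$, which are the bounds required from \eqref{eq:netsize}. The rest of that proof gives \eqref{eq:goal} on $\Delta_2\cup\mathcal M$. All the networks have zero loss, so $L(\theta_\lambda)\le\varepsilon^2=m^{-1/100}$ on this set.

Finally, $N\ge(m/n)^{1/201}(\log m)^4$ for large $m$. Theorem~\ref{thm:threshold}(ii) with $k=202$ gives $B_N\ge B_{202}\ge c_r$ for every alignment.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ainsworth et~al.(2023)]{Ainsworth2023}
S.~Ainsworth, J.~Hayase, and S.~Srinivasa.
Git Re-Basin: Merging models modulo permutation symmetries.
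In \emph{ICLR}, 2023. arXiv:2209.04836.

\bibitem[Arora et~al.(2002)]{AFK2002}
S.~Arora, A.~Frieze, and H.~Kaplan.
A new rounding procedure for the assignment problem with applications to dense graph arrangement problems.
\emph{Mathematical Programming}, 92:1--36, 2002.

\bibitem[Banaszczyk(1998)]{Banaszczyk1998}
W.~Banaszczyk.
Balancing vectors and Gaussian measures of $n$-dimensional convex bodies.
\emph{Random Structures \& Algorithms}, 12:351--360, 1998.

\bibitem[Boucheron et~al.(2005)]{BBL2005}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: A survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Du et~al.(2019)]{Du2019}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh.
Gradient descent provably optimizes over-parameterized neural networks.
In \emph{ICLR}, 2019.

\bibitem[Entezari et~al.(2022)]{Entezari2022}
R.~Entezari, H.~Sedghi, O.~Saukh, and B.~Neyshabur.
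The role of permutation invariance in linear mode connectivity of neural networks.
In \emph{ICLR}, 2022. arXiv:2110.06296.

\bibitem[Ferbach et~al.(2024)]{Ferbach2024}
D.~Ferbach, B.~Goujaud, G.~Gidel, and A.~Dieuleveut.
Proving linear mode connectivity of neural networks via optimal transport.
In \emph{AISTATS}, 2024. arXiv:2310.19103.

\bibitem[Harshaw et~al.(2024)]{Harshaw2024}
C.~Harshaw, F.~S\"avje, D.~A. Spielman, and P.~Zhang.
Balancing covariates in randomized experiments with the Gram--Schmidt walk design.
\emph{Journal of the American Statistical Association}, 119, 2024.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Ito et~al.(2025)]{Ito2025}
A.~Ito, M.~Yamada, and A.~Kumagai.
Linear mode connectivity between multiple models modulo permutation symmetries.
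In \emph{ICML}, 2025.

\bibitem[Manikantan and Bhattacharjee(2026)]{MB2026}
S.~Manikantan and A.~Bhattacharjee.
Adaptive random matrices in Gaussian bandits: Spectral universality and selection-induced outliers.
arXiv preprint, September 2026.

\bibitem[Marton(1996)]{Marton1996}
K.~Marton.
Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration.
\emph{Annals of Probability}, 24:857--866, 1996.

\bibitem[Maurey(1979)]{Maurey1979}
B.~Maurey.
Construction de suites sym\'etriques.
\emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie A}, 288:679--681, 1979.

\bibitem[Pisier(1986)]{Pisier1986}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

\bibitem[Sharma et~al.(2024)]{Sharma2024}
E.~Sharma, D.~Kwok, T.~Denton, D.~M. Roy, D.~Rolnick, and G.~K. Dziugaite.
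Simultaneous linear connectivity of neural networks modulo permutation.
In \emph{ECML PKDD}, 2024. arXiv:2404.06498.

\bibitem[Talagrand(1996)]{Talagrand1996}
M.~Talagrand.
Transportation cost for Gaussian and other product measures.
\emph{Geometric and Functional Analysis}, 6:587--600, 1996.

\bibitem[Tropp(2015)]{Tropp2015}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8:1--230, 2015.

\bibitem[Zhan et~al.(2025)]{Zhan2025}
K.~Zhan, P.~Li, and L.~Wu.
Analyzing the role of permutation invariance in linear mode connectivity.
In \emph{AISTATS}, 2025.

\end{thebibliography}
\end{document}
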